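# On the Number of Base Policies Needed for Globally Near-Optimal Mixture Policies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many base policies are needed before a mixture of them is nearly optimal among *all* policies of a discounted Markov decision process (MDP), when the cost is an unknown member of a $k$-dimensional family. Convex mixtures and generalized policy improvement can require $2^{\Omega(k)}$ base policies. We prove that the *signed* mixtures of occupation measures used in dual approximate linear programming escape this barrier.

For independent or Gaussian cost weights, in an arbitrary MDP, it suffices to solve $(kH/\varepsilon)^{O(\varepsilon^{-1}\log(CH/\varepsilon))}$ randomly drawn tasks. Here $H$ is the effective horizon and $C$ is the coverability of their solutions. The exponent is optimal up to a factor $\log(1/\varepsilon)$, and coverability is necessary in every MDP. Under uniformly bounded ergodicity, polynomially many base policies suffice for *every* cost in the family, with no constraint violation and with an exponent independent of the number of states, the discount factor and the mixing time.

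## 1. Introduction

A Markov decision process describes a controller whose actions incur costs and steer a random state. When the states are numerous, planning is expensive, and one would like to reuse policies that are already available.

Banijamali et al. [1] and Badiei Khuzani et al. [2] do this in the dual space. They take the occupation measures of $d$ base policies as features and minimize the cost over their affine combinations, which is a linear program in $d$ variables. In [2] the features are fixed before the cost is known.

The guarantees for this program compare its output with the best member of the mixture class. They do not say when that member is good, and [2] identifies the design of expressive features as a difficult problem. We address this problem. Suppose that the cost combines $k$ known criteria, such as holding costs of $k$ job classes, with unknown weights. One can store a policy for every point of a net of weight vectors, but such a net has size exponential in $k$. We show that negative mixture coefficients remove this exponential dependence.

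### 1.1. Main Contributions

- We prove that solutions of random tasks are good features. A signed mixture of them, with explicit coefficients, is nearly optimal for a new task. The number of tasks is polynomial in $k$, with an exponent logarithmic in the coverability and the horizon (Theorem 3.1).
- We show that, in every MDP, the least sufficient number of base policies and the least coverability of near-optimal policies determine each other up to a quasi-polynomial (Theorem 3.2).
- We prove that no choice of features improves the exponent by more than a factor $O(\log(1/\varepsilon))$ in general (Theorem 3.3).
- Under the ergodicity assumption of [2], we construct an exactly feasible, nearly optimal occupation measure that is a bounded-degree polynomial of the cost. This gives a guarantee for all costs, uniformly in the horizon (Theorem 3.4).
- We exhibit an MDP satisfying the same assumption in which convex mixtures and generalized policy improvement need $2^{\Omega(k)}$ base policies (Proposition 6.1).

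### 1.2. Connections to Prior Works

The dual approximate linear program (ALP) with constraint violation was analyzed by Abbasi-Yadkori et al. [3]. Reusing policies across linear costs is the subject of successor features and generalized policy improvement (GPI) [4], and of convex coverage sets [5]. Proto successor measures [6] learn an affine basis of occupation measures and solve a linear program for each new task. Our results bound the size of such a basis. The coverability coefficient is due to Xie et al. [7].

We borrow several techniques. Smoothing a function by noise and then truncating its expansion is standard in learning theory [8, 9, 10]. Our lower bound adapts the pattern matrix method [11]. We also use barycentric spanners [12], clipped occupation measures [13], Barvinok's change of variable for analytic continuation [14], and the linear convergence of policy iteration when state distributions are comparable (cf. [15, 16]). Bounding linear widths by polynomial approximation is familiar from parametric differential equations [17]. In our setting the optimal solution is discontinuous in the parameters.

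### 1.3. Paper Outline

Section 2 fixes the setting. Section 3 gives the algorithm and the theorems, and Section 4 compares them with earlier bounds. Section 5 contains the proofs, with three technical lemmas proved in the appendix. Section 6 gives the separating example, and Section 7 concludes.

## 2. Preliminaries

*Notations and Definitions.* We write $y=y_+-y_-$ for the positive and negative parts of a vector. Inequalities and minima between vectors are entrywise. Constants in $O(\cdot)$ are absolute.

### 2.1. Markov Decision Processes (MDPs)

The MDP has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $m\ge2$ actions, an initial distribution $\alpha$ and a discount factor $\gamma\in(0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. Let $P\in\mathbb R^{\mathcal X\times\mathcal S}$ be the transition matrix.

A stationary policy $\pi$ has state transition matrix $P_\pi$. The matrix $G_\pi=(I-\gamma P_\pi^{T})^{-1}$ is nonnegative and has column sums $H$. For $\nu\in\mathbb R^{\mathcal S}$, let $(\nu\otimes\pi)(s,a)=\nu(s)\pi(a|s)$. The state distribution and the *occupation measure* of $\pi$ are
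$$\mu^\pi=(1-\gamma)G_\pi\alpha,\qquad \xi^\pi=\mu^\pi\otimes\pi .$$
The index $0$ refers to the uniform policy $\pi^0$. For a cost $c\in\mathbb R^{\mathcal X}$, let $J(\pi,c)=\langle c,\xi^\pi\rangle$ and $J^*(c)=\min_\pi J(\pi,c)$.

Define $(By)(s)=\sum_a y(s,a)-\gamma(P^Ty)(s)$. We call $y\in\mathbb R^{\mathcal X}$ a *flow* if $By=(1-\gamma)\alpha$. Every flow has total mass one, and the occupation measures are exactly the nonnegative flows [18].

Let $c_\pi(s)=\sum_a\pi(a|s)c(s,a)$ and $Q^\pi=c+\gamma PG_\pi^Tc_\pi$. The performance difference identity [15] is
$$J(\pi',c)-J(\pi,c)=\sum_s\mu^{\pi'}(s)\,\big\langle \pi'(\cdot|s)-\pi(\cdot|s),\,Q^\pi(s,\cdot)\big\rangle. \tag{2.1}$$

### 2.2. Approximate Linear Programming (ALP) over Base Policies

Let the columns of $\Psi\in\mathbb R^{\mathcal X\times d}$ be the occupation measures of $d$ base policies. If $\sum_i\theta_i=1$, then $\Psi\theta$ is a flow. Apart from a bound on the norm of $\theta$, the program of [2] is
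$$\min\Big\{\langle c,\Psi\theta\rangle:\ \Psi\theta\ge0,\ \textstyle\sum_i\theta_i=1\Big\}. \tag{2.2}$$
The coefficients $\theta_i$ may be negative.

The algorithms of [1, 2] also tolerate a small violation of $\Psi\theta\ge0$. We measure it by $V(y)=\|y_-\|_1$. A flow $y$ is rounded to the policy $\pi^y(a|s)\propto y_+(s,a)$, taken to be uniform where $y_+(s,\cdot)=0$.

**Lemma 2.1 (Rounding, cf. [3]).** *Every flow $y$ satisfies $\|\xi^{\pi^y}-y\|_1\le 2HV(y)$.*

Thus the cost of $\pi^{\Psi\theta}$ is at most the objective of the convex program
$$\min\Big\{\langle c,\Psi\theta\rangle+2H\|c\|_\infty V(\Psi\theta):\ \textstyle\sum_i\theta_i=1\Big\}. \tag{2.3}$$

**Lemma 2.2 (Spanners [12]).** *A compact set whose linear span has dimension $d$ contains $d$ elements of which every element of the set is a linear combination with coefficients in $[-1,1]$. In particular, every $d$-dimensional subspace of $\ell_1$ has a basis $f_1,\dots,f_d$ of unit vectors in which each $f$ has coefficients bounded by $\|f\|_1$.*

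### 2.3. Sufficiency and Coverage

A *task* is a vector $\lambda\in\mathbb R^k$. Its cost is
$$c_\lambda=\phi_0+\sum_{j=1}^k\lambda_j\phi_j,\qquad \phi_0,\dots,\phi_k\in\mathbb R^{\mathcal X}.$$
In this subsection $\lambda$ is random.

**Definition 2.3 (Sufficient Features).** A matrix $\Psi\in\mathbb R^{\mathcal X\times d}$ is *$(\eta,\delta)$-sufficient* if there is a measurable $\theta(\lambda)$ such that $\Psi\theta(\lambda)$ is a flow and
$$\mathbb E\big[\langle c_\lambda,\Psi\theta(\lambda)\rangle-J^*(c_\lambda)\big]\le\eta,\qquad \mathbb E\,V(\Psi\theta(\lambda))\le\delta .$$

The comparison is with the global optimum. Our upper bounds use occupation measures as columns, while our lower bounds allow arbitrary columns.

**Definition 2.4 (Planner).** A *planner* is a measurable map $\lambda\mapsto\xi_\lambda$ into the occupation measures. Its *regret* is $\mathbb E[\langle c_\lambda,\xi_\lambda\rangle-J^*(c_\lambda)]$. Its *coverability* and *gain* are
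$$C=\sum_{x\in\mathcal X}\sup_\lambda\xi_\lambda(x),\qquad \Delta=\mathbb E\langle c_\lambda,\xi_{\lambda'}-\xi_\lambda\rangle,$$
where $\lambda'$ is an independent copy of $\lambda$.

The gain is the average loss from using the solution of an unrelated task.

### 2.4. Assumptions

The following assumptions are used separately.

**(A.1) (Random Tasks)** One of the following holds:

- (a) The coordinates of $\lambda$ are independent, with arbitrary laws, and $c_\lambda\in[0,1]^{\mathcal X}$ almost surely.
- (b) The vector $\lambda$ is standard Gaussian and $\mathbb E\|c_\lambda\|_\infty^2\le1$. Any mean and covariance can be absorbed into the $\phi_j$.

**(A.2) (Bounded Ergodicity)** There is $\kappa\ge1$ such that $0<\mu^\pi\le\kappa\mu^{\pi'}$ for all policies $\pi,\pi'$.

Condition (A.1) does not restrict the dynamics. Condition (A.2) follows from the assumption $1/(n\sqrt\kappa)\le\mu^\pi(s)\le\sqrt\kappa/n$ of [2, 19]. We make no mixing assumption.

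## 3. Signed Mixtures of Base Policies

### 3.1. The Algorithm

Fix $\varepsilon,\delta\in(0,1)$ and a planner with coverability $C$. Set
$$r=\big\lceil\varepsilon^{-1}\ln(4\sqrt C/\delta)\big\rceil,\qquad q=\lceil2/\delta\rceil,\qquad D=(kq)^r. \tag{3.1}$$

We define an orthonormal system of functions $h(\lambda)$, each with a degree $|h|$. In case (b), take the Hermite polynomials with their total degree.

In case (a), cut the smallest interval containing the support of $\lambda_j$ into $q$ cells of equal length. This interval is bounded unless $\phi_j=0$, in which case we use one cell. Choose an orthonormal basis, containing the constant $1$, of the functions of $\lambda_j$ that are constant on cells. The functions $h$ are the products of one basis function per coordinate, and $|h|$ counts the nonconstant factors.

In both cases at most $D$ functions have degree at most $r$. Define
$$K(\lambda,\lambda')=\sum_{|h|\le r}(1-\varepsilon)^{|h|}h(\lambda)h(\lambda').$$

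> **Algorithm 1 (Signed Mixture of Sampled Tasks).**
>
> 1. Draw independent tasks $\lambda^1,\dots,\lambda^d$ and set $\Psi=[\xi_{\lambda^1},\dots,\xi_{\lambda^d}]$.
> 2. Given a new task $\lambda$, compute $K_i=K(\lambda,\lambda^i)$ and their average $\bar K$.
> 3. Set $\theta_i=(1+K_i-\bar K)/d$ and output $\widehat\pi=\pi^{\Psi\theta}$.

### 3.2. Analysis of Expressiveness

**Theorem 3.1 (Random Tasks Are Good Features).** *Suppose (A.1) holds and $d\ge64CD/\delta^2$. With expectations over the base tasks and an independent new task:*

*(i) $\mathbb E\langle c_\lambda,\Psi\theta\rangle\le\mathbb E\langle c_\lambda,\xi_\lambda\rangle+\varepsilon\Delta+\delta$.*

*(ii) $\mathbb E\,V(\Psi\theta)^2\le\delta^2/4$ and $\mathbb E\|\theta\|_2^2\le1$.*

*(iii) $\mathbb E\,J(\widehat\pi,c_\lambda)\le\mathbb E\langle c_\lambda,\xi_\lambda\rangle+\varepsilon\Delta+2H\delta$. This also holds if $\theta$ is replaced by a minimizer of (2.3).*

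*If the planner has regret $\eta$, then some realization of $\Psi$ is $(\eta+\varepsilon\Delta+\delta,\delta)$-sufficient.*

Take an optimal planner and $\delta=\varepsilon/H$. Since $\Delta\le2$, the output is then $4\varepsilon$-optimal on average, using
$$d=(2kH/\varepsilon)^{O(\varepsilon^{-1}\ln(2CH/\varepsilon))}$$
base policies. Every planner has $C\le\kappa m$ under (A.2). Every planner also has $C\le m(1+\operatorname{rank}P)$, by Lemma 2.2 applied to the span of the state distributions.

Coverability is necessary as well. Let $d(\varepsilon)$ be the least number of base policies whose feature matrix is $(\varepsilon,\varepsilon/H)$-sufficient. Let $C(\varepsilon)$ be the infimum of the coverability over planners with regret at most $\varepsilon$.

**Theorem 3.2 (Characterization).** *For every MDP, every task distribution satisfying (A.1)(a), and every $\varepsilon\in(0,1)$,*
$$\frac{C(7\varepsilon)-1}{2H}\ \le\ d(\varepsilon)\ \le\ \Big(\frac{2kH}{\varepsilon}\Big)^{O\left(\varepsilon^{-1}\ln(2HC(\varepsilon/3)/\varepsilon)\right)} .$$

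The upper bound is nearly attained.

**Theorem 3.3 (Optimality of the Exponent).** *Let $b,\ell,L$ be positive integers, and put*
$$k=b\ell L,\qquad \varepsilon=\frac1{100\ell},\qquad \delta=\frac{2^{-b}}{300\ell^2}.$$
*There is an MDP with $\kappa=1$ and $m=(\ell+1)^b$, and a family of costs in $[0,1]^{\mathcal X}$ with $\lambda$ uniform on $\{\pm1\}^k$, with the following properties. The optimal planner has $C\le m$ and $\Delta=1/(2\ell)$. Every $(\varepsilon\Delta+\delta,\delta)$-sufficient matrix has at least $2^{-b-5}L^{b\ell/30}$ columns.*

As $L\to\infty$, this lower bound is $k^{b\ell/30-o(1)}$. For the same parameters, Theorem 3.1 gives $k^{O(b\ell\ln(2\ell))}$. The exponents differ by a factor $O(\ln(1/\varepsilon))$.

The last theorem dispenses with both the task distribution and the constraint violation.

**Theorem 3.4 (All Costs, Uniformly in the Horizon).** *Suppose (A.2) holds and $\varepsilon\in(0,1)$. There is an integer $r_*\le\exp\big(e^{O(\kappa)}\ln^3(2m/\varepsilon)\big)$, depending only on $\kappa,m,\varepsilon$, such that:*

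*(i) There is a polynomial map $\Xi$ of degree at most $r_*$ such that, for every $c\in[0,1]^{\mathcal X}$, the vector $\Xi(c)$ is an occupation measure and $\langle c,\Xi(c)\rangle\le J^*(c)+\varepsilon$.*

*(ii) Let $\mathcal C$ be the intersection of $[0,1]^{\mathcal X}$ with a $k$-dimensional affine subspace. There are at most $\binom{k+r_*}{r_*}$ base policies for which (2.2) has value at most $J^*(c)+\varepsilon$ for every $c\in\mathcal C$, even under the constraint $\|\theta\|_\infty\le1$.*

*(iii) If $c,c^1,\dots,c^d$ are independent draws from any distribution on $\mathcal C$, then $\Xi(c)$ is an affine combination of $\Xi(c^1),\dots,\Xi(c^d)$ with probability at least $1-\binom{k+r_*}{r_*}/(d+1)$.*

With the base policies of (ii), any method that solves (2.2) is nearly optimal among all policies.

## 4. Connection to Prior Works

The bounds of [1, 2, 3] involve a minimum over $\theta$ for a given $\Psi$. Our theorems bound the remaining gap between that minimum and $J^*(c)$.

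For base policies that are optimal for costs $c^1,\dots,c^d$, the transfer bound for GPI [4] reads, in our normalization,
$$J(\pi^{\rm GPI},c)-J^*(c)\le2\min_i\|c-c^i\|_\infty .$$
Making the right side small requires a net of the cost family, whose size is in general exponential in $k$. Proposition 6.1 shows that exponential size is unavoidable for GPI and for convex coverage sets [5]. Algorithm 1 can succeed when the new task is far from every stored task.

A bound polynomial in $k$ can also be extracted from sparse sampling [20]. If each cost lookup is replaced by a coin with that bias, the occupation measure of a truncated run becomes a polynomial in $c$. Its degree is exponential in $H$. The degree is logarithmic in $H$ in Theorem 3.1, and independent of $H$ in Theorem 3.4.

## 5. Proofs of Main Results

### 5.1. Proof of Theorem 3.1

Put $\rho=1-\varepsilon$. Given $\lambda$, define a noisy task $\tilde\lambda$ as follows.

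- In case (a), treat the coordinates independently. With probability $\rho$, redraw $\lambda_j$ from its law conditioned on its cell. Otherwise redraw it from its unconditioned law.
- In case (b), set $\tilde\lambda=\rho\lambda+\sqrt{1-\rho^2}\,g$, with $g$ an independent standard Gaussian vector.

The operator $(Uf)(\lambda)=\mathbb E[f(\tilde\lambda)\mid\lambda]$ is self-adjoint and satisfies $Uh=\rho^{|h|}h$. It vanishes on the orthogonal complement of the functions $h$. Since occupation measures form a convex set, $\xi'_\lambda=(U\xi)(\lambda)$ is an occupation measure.

*Step 1: Smoothing loses little.* In case (b), $Uc=\rho c+\varepsilon\,\mathbb Ec$. In case (a), the same holds with $c$ in the first term replaced by its conditional expectation given the cells.

To bound the difference in case (a), let $\ell_j$ be the length of the support interval of $\lambda_j$. Independence and $c_\lambda(x)\in[0,1]$ give $\sum_{j:\phi_j\ne0}\ell_j|\phi_j(x)|\le1$. Hence the conditional expectation is within $1/q\le\delta/2$ of $c_\lambda$ in every entry.

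By self-adjointness, in both cases,
$$\mathbb E\langle c_\lambda,\xi'_\lambda\rangle=\mathbb E\langle (Uc)(\lambda),\xi_\lambda\rangle\le\mathbb E\langle c_\lambda,\xi_\lambda\rangle+\varepsilon\Delta+\delta/2. \tag{5.1}$$

*Step 2: The smoothed planner is nearly of low degree.* Let $w(x)=\sup_\lambda\xi_\lambda(x)$. Discard the coordinates where $w$ vanishes and put $\|y\|_w^2=\sum_xy(x)^2/w(x)$. Then
$$\|\xi_\lambda\|_w\le1,\qquad \|y\|_1\le\sqrt C\,\|y\|_w ,$$
the second inequality by Cauchy–Schwarz.

Let $\xi''_\lambda=\mathbb E_{\lambda'}[K(\lambda,\lambda')\xi_{\lambda'}]$. This is the part of $\xi'$ of degree at most $r$. Parseval's identity gives
$$\mathbb E\|\xi'_\lambda-\xi''_\lambda\|_w^2\le\rho^{2r}.$$

*Step 3: Sampling.* We have $\mathbb E_{\lambda'}K(\lambda,\lambda')=1$ and $\mathbb EK(\lambda,\lambda')^2\le D$. Moreover,
$$\Psi\theta-\xi''_\lambda=\Big(\frac1d\sum_iK_i\xi_{\lambda^i}-\xi''_\lambda\Big)+(1-\bar K)\,\frac1d\sum_i\xi_{\lambda^i}.$$
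Given $\lambda$, the first term is an average of independent centered vectors, so its mean square $w$-norm is at most $D/d$. The second has norm at most $|1-\bar K|$, whose mean square is also at most $D/d$. By (3.1) and the choice of $d$,
$$\big(\mathbb E\|\Psi\theta-\xi'_\lambda\|_1^2\big)^{1/2}\le\sqrt C\,\big(\rho^r+2\sqrt{D/d}\big)\le\delta/2. \tag{5.2}$$

Part (i) follows from (5.1), (5.2) and $\mathbb E\|c_\lambda\|_\infty^2\le1$. Since $\xi'_\lambda\ge0$, we have $V(\Psi\theta)\le\|\Psi\theta-\xi'_\lambda\|_1$. Also $\|\theta\|_2^2\le d^{-2}(d+\sum_iK_i^2)$, whose mean is at most $(1+D)/d\le1$. This proves (ii).

The penalty in (2.3) has mean at most $H\delta$, by Cauchy–Schwarz. Lemma 2.1 now gives (iii), and minimizing (2.3) can only lower this bound. For the last statement, fix base tasks for which (5.2) holds with the expectation over $\lambda$ alone. ∎

### 5.2. Proof of Theorem 3.2

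For the upper bound, take a planner with regret at most $\varepsilon/3$ and coverability at most $2C(\varepsilon/3)$. Apply Theorem 3.1 with parameters $\varepsilon/3$ and $\varepsilon/(3H)$, noting that $\Delta\le1$.

For the lower bound, let $\Psi$ be $(\varepsilon,\varepsilon/H)$-sufficient with $d$ columns. Take the basis $f_i$ of its column space from Lemma 2.2, and put $w=\sum_i|f_i|$. Define
$$\bar w=2w+\xi^0+2\gamma\,(G_0P^Tw)\otimes\pi^0 .$$
Its mass is at most $2d+1+2\gamma Hd=2dH+1$.

We claim that every flow $y$ in the column space is within $\ell_1$ distance $6HV(y)$ of an occupation measure $\xi\le\bar w$. Applied to $\Psi\theta(\lambda)$, the claim gives a planner with regret at most $7\varepsilon$ and coverability at most $2dH+1$, as required.

Write $V=V(y)$, so that $\|y\|_1=1+2V$. If $V>1/2$, take $\xi=\xi^0$. Its distance from $y$ is at most $2+2V\le6V$.

Suppose $V\le1/2$, so that $y_+\le2w$. Write $y_+=\nu\otimes\pi$. The map
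$$\Phi(\zeta)=\min\{\nu,\ (1-\gamma)\alpha+\gamma P_\pi^T\zeta\}$$
is a $\gamma$-contraction in $\ell_1$ on nonnegative vectors. Also, $\nu-\Phi(\nu)=(By_-)_+$ has mass at most $V$. The fixed point $\zeta$ therefore satisfies $\zeta\le\nu$ and $\|\nu-\zeta\|_1\le HV$.

Put $e=(1-\gamma)\alpha+\gamma P_\pi^T\zeta-\zeta\ge0$, and let
$$\xi=\zeta\otimes\pi+(G_0e)\otimes\pi^0 .$$
This is a nonnegative flow. Since $e\le(1-\gamma)\alpha+2\gamma P^Tw$, we have $\xi\le\bar w$. The second summand has mass $1-\|\zeta\|_1\le(H-1)V$. Hence
$$\|\xi-y\|_1\le V+HV+(H-1)V=2HV. \qquad ∎$$

### 5.3. Proof of Theorem 3.3

*The instance.* The states are arrays $s=(s_{ji})\in[L]^{b\times\ell}$. The initial state and every subsequent state are uniform, whatever the action. A task is an array of signs $\lambda_{j,i,t}$ with $j\in[b]$, $i\in[\ell]$, $t\in[L]$. The actions are $a\in\{-\ell,-\ell+2,\dots,\ell\}^b$. Put
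$$Z_j=\sum_{i=1}^\ell\lambda_{j,i,s_{ji}},\qquad c_\lambda(s,a)=\frac1{4b\ell^2}\sum_{j=1}^b\big(\ell^2+a_j^2-2a_jZ_j\big).$$
The cost is affine in $\lambda$ and lies in $[0,1]$.

The optimal action is $a=Z$. Any action has excess cost $\|a-Z\|_2^2/(4b\ell^2)$, which is at least $\#\{j:a_j\ne Z_j\}/(b\ell^2)$. Thus $\Delta=1/(2\ell)$, and clearly $C\le m$.

Let $y_\lambda=\Psi\theta(\lambda)$ witness sufficiency. Every flow in this MDP has uniform state marginal. Hence the occupation measure $\widehat\xi_\lambda$ of the rounded policy satisfies
$$\|\widehat\xi_\lambda-y_\lambda\|_1\le2V(y_\lambda).$$
Its regret is at most $\varepsilon\Delta+3\delta\le1/(100\ell^2)$. If we draw $\lambda$ and then $(s,a)\sim\widehat\xi_\lambda$, the expected number of indices with $a_j\ne Z_j$ is therefore at most $b/100$.

*A good policy correlates with a long parity.* Define
$$Y_j=(-1)^{(\ell-a_j)/2}\prod_{i=1}^\ell\lambda_{j,i,s_{ji}} .$$
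Then $Y_j=1$ whenever $a_j=Z_j$. Let $F\subseteq[b]$ contain each index independently with probability $1/3$. By Jensen's inequality,
$$\mathbb E\prod_{j\in F}Y_j=\mathbb E\,3^{-\#\{j:Y_j=-1\}}\ge3^{-b/100}.$$
Hoeffding's inequality gives $\mathbb P(|F|<b/10)\le e^{-b/10}$. So some fixed $F$ with $|F|\ge b/10$ satisfies
$$\mathbb E\prod_{j\in F}Y_j\ \ge\ 3^{-b/100}-e^{-b/10}\ \ge\ 0.08\,e^{-0.011b}\ \ge\ 2^{-b-3}. \tag{5.3}$$

*Few features cannot do so.* Let $u=s_F$ consist of the rows of $s$ indexed by $F$. It takes $M=L^{\ell|F|}$ values. Write $\prod_{j\in F}Y_j=\sigma(a)\chi_u(\lambda)$, where $\sigma(a)=\pm1$ and the parities $\chi_u$ are orthonormal.

The vectors
$$f_\lambda(u)=\sum_{s:\,s_F=u}\ \sum_a\sigma(a)\,y_\lambda(s,a)$$
lie in a subspace of $\mathbb R^M$ of dimension at most $d$. Take its basis $f_i$ from Lemma 2.2. Call $u$ *heavy* if $\sum_i|f_i(u)|>M^{-2/3}$, and *light* otherwise. There are at most $dM^{2/3}$ heavy values.

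We bound the left side of (5.3) in three parts.

1. Tasks with $V(y_\lambda)>1/2$ have probability at most $2\delta$.
2. Heavy values of $u$ have probability at most $dM^{-1/3}$.
3. On the remaining event, replace $\widehat\xi_\lambda$ by $y_\lambda$, at an expected cost of at most $2\delta$. Here $\|f_\lambda\|_1\le2$, so what is left is at most
$$2\sum_i\mathbb E\Big|\sum_{u\text{ light}}f_i(u)\chi_u(\lambda)\Big|\le2\sum_i\Big(\sum_{u\text{ light}}f_i(u)^2\Big)^{1/2}\le2dM^{-1/3}.$$

Thus $2^{-b-3}\le4\delta+3dM^{-1/3}$. Since $4\delta\le2^{-b}/75$, we obtain $d\ge2^{-b-5}M^{1/3}\ge2^{-b-5}L^{b\ell/30}$. ∎

### 5.4. Proof of Theorem 3.4

We run policy iteration with polynomials. The usual series for policy evaluation has length of order $H$, so we first derive one whose length depends only on $\kappa$ and the accuracy.

Let $\omega(s)=\min_\pi\mu^\pi(s)>0$. Then $\omega\le\mu^\pi\le\kappa\omega$ for all $\pi$, and $\sum_s\omega(s)\le1$. We use the norms
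$$\|\nu\|=\max_s\frac{|\nu(s)|}{\omega(s)},\qquad \|u\|=\max_s\frac{\sum_a|u(s,a)|}{\omega(s)}$$
on $\mathbb R^{\mathcal S}$ and $\mathbb R^{\mathcal X}$, and the induced operator norms.

Call $u\in\mathbb R^{\mathcal X}$ *balanced* if $\sum_au(s,a)=0$ for all $s$. For such $u$, put $L_\pi u=\gamma G_\pi P^Tu$. Then
$$B\big(u+(L_\pi u)\otimes\pi\big)=0. \tag{5.4}$$

**Lemma 5.1 (Bounded Linear Response).** *For every policy $\pi$ and every balanced $u$, $\|L_\pi u\|\le\frac\kappa2\|u\|$.*

*Proof.* Let $\sigma$ be a policy, and let $0\le\zeta(s)<\omega(s)$ for all $s$. Put $v=\zeta\otimes(\sigma-\pi)$ and $\nu_t=\mu^\pi+tL_\pi v$ for $t\in[0,1]$. By (5.4),
$$(\nu_t-t\zeta)\otimes\pi+t\zeta\otimes\sigma$$
is a flow with state marginal $\nu_t$.

If $\nu_t\ge t\zeta$, this flow is an occupation measure, and then $\nu_t\ge\omega>t\zeta$. The set of such $t$ is therefore closed and open in $[0,1]$, and it contains $0$. Hence it contains $1$, and $\omega\le\nu_1\le\kappa\omega$.

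A balanced $u$ with $\|u\|<2$ can be written as $\zeta\otimes(\sigma-\sigma')$ with $\zeta<\omega$. Then $L_\pi u$ is the difference of two such vectors $\nu_1$, so $\|L_\pi u\|\le\kappa$. Homogeneity finishes the proof. ∎

Define $A_\pi\nu=L_0(\nu\otimes(\pi-\pi^0))$. The matrix $A_\pi$ is affine in $\pi$, and $I-\gamma P_\pi^T=(I-\gamma P_0^T)(I-A_\pi)$. Consequently,
$$\mu^\pi=(I-A_\pi)^{-1}\mu^0,\qquad L_\pi=(I-A_\pi)^{-1}L_0 . \tag{5.5}$$
The policy $\pi^0+t(\pi-\pi^0)$ has matrix $tA_\pi$. Lemma 5.1 for that policy gives
$$\|(I-tA_\pi)^{-1}A_\pi\|\le\kappa\qquad(0\le t\le1). \tag{5.6}$$

**Lemma 5.2 (Polynomial Resolvent).** *For $\delta\in(0,1)$ there is a polynomial $p$, depending only on $\kappa$ and $\delta$, such that $\|p(A_\pi)-(I-A_\pi)^{-1}\|\le\delta$ for all $\pi$. Its coefficients lie in $[0,1]$, and its degree is at most $N=O\big(e^{4\kappa}(\kappa+\ln(1/\delta))\big)$.*

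Fix $\delta=\varepsilon/(16m\kappa^3)$ and the corresponding $p$. Let $c\in[0,1]^{\mathcal X}$.

*Step 1: Polynomial evaluation.* Let $u_{sa}$ be the balanced vector that equals $e_a-\pi^0(\cdot|s)$ at state $s$ and vanishes elsewhere. The centered action values are
$$g(s,a)=\langle Q^\pi,u_{sa}\rangle=\langle c,u_{sa}\rangle+\langle c_\pi,L_\pi u_{sa}\rangle .$$
Define $\tilde g$ by the last expression, with $p(A_\pi)L_0$ in place of $L_\pi$.

For any signs and any actions $a(s)$, the vector $u=\sum_s\pm\,\omega(s)u_{s,a(s)}$ has $\|u\|\le2$, and hence $\|L_0u\|\le\kappa$. Choose the signs and actions that maximize the error. Then (5.5) and Lemma 5.2 give
$$\sum_s\omega(s)\max_a|g(s,a)-\tilde g(s,a)|\le\kappa\delta. \tag{5.7}$$

*Step 2: An envelope independent of $\pi$ and $c$.* Individual entries of $g$ can be of order $H$, so we normalize each state separately. Define
$$\bar A(s',s)=\sum_a|(L_0u_{sa})(s')| .$$
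Then $|A_\pi|\le\bar A$ entrywise. Fixing $s'$ and $a$, choosing signs as in Step 1, and summing over $a$ gives $\bar A\omega\le m\kappa\,\omega$.

Since the coefficients of $p$ lie in $[0,1]$,
$$|\tilde g(s,a)|\le w(s):=\sum_{i=0}^{N+1}\langle\mathbf 1,\bar A^ie_s\rangle,\qquad \sum_s\omega(s)w(s)\le W:=(m\kappa)^{N+2}. \tag{5.8}$$

*Step 3: Polynomial improvement.* Let $M=\lceil mW^2/\delta^2\rceil$. Given $z\in[-1,1]^m$, draw $M$ independent signs with mean $z_a$ for each $a$. Select the first action with the least empirical mean $\hat z_a$. The law $\Gamma(z)$ of this action is a polynomial in $z$ of degree at most $mM$. It satisfies
$$\langle\Gamma(z),z\rangle-\min_az_a\le2\,\mathbb E\|\hat z-z\|_\infty\le2\sqrt{m/M}.$$

Define the next policy by $\pi'(\cdot|s)=\Gamma(\tilde g(s,\cdot)/w(s))$. Put
$$e(s)=\langle\pi(\cdot|s),g(s,\cdot)\rangle-\min_ag(s,a)\ \ge0,$$
and define $e'(s)$ in the same way with $\pi'$ in place of $\pi$, keeping $g$. By (5.7) and (5.8),
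$$\langle\omega,e'\rangle\le2\kappa\delta+2W\sqrt{m/M}\le4\kappa\delta .$$
Identity (2.1), applied to $\pi'$ and to an optimal policy, gives
$$J(\pi',c)-J(\pi,c)\le\kappa\langle\omega,e'\rangle-\langle\omega,e\rangle,\qquad J(\pi,c)-J^*(c)\le\kappa\langle\omega,e\rangle .$$
Therefore
$$J(\pi',c)-J^*(c)\le(1-1/\kappa)\big(J(\pi,c)-J^*(c)\big)+4\kappa^2\delta .$$

Start from $\pi^0$ and perform $T=\lceil\kappa\ln(4/\varepsilon)\rceil$ iterations. The resulting policy $\pi$ satisfies
$$J(\pi,c)-J^*(c)\le\varepsilon/4+4\kappa^3\delta\le\varepsilon/2 .$$
One iteration takes a policy of degree $j$ in $c$ to one of degree at most $mM(1+(N+1)j)$. So $\pi$ has degree at most $(mM(N+2))^T$.

*Step 4: Exact feasibility.* By (5.4), for every $\nu\in\mathbb R^{\mathcal S}$ the vector
$$Y(\nu)=(\mu^0+A_\pi\nu)\otimes\pi^0+\nu\otimes(\pi-\pi^0)$$
is a flow. By (5.5), $Y(\mu^\pi)=\xi^\pi$.

Put $\tilde\mu=p(A_\pi)\mu^0$, so that $\|\tilde\mu-\mu^\pi\|\le\kappa\delta$. Then
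$$\|Y(\tilde\mu)-\xi^\pi\|\le(\kappa+2)\kappa\delta\le\frac{\varepsilon}{4m}.$$
Define
$$\Xi(c)=(1-\varepsilon/4)\,Y(\tilde\mu)+(\varepsilon/4)\,\xi^0 .$$
This is a flow, and it is nonnegative because $\xi^0(s,a)\ge\omega(s)/m$. Its cost is at most $J^*(c)+\varepsilon/2+\varepsilon/4+\varepsilon/4$. Its degree is at most
$$r_*=(N+1)\big(mM(N+2)\big)^T,$$
which satisfies the stated bound. This proves (i).

*Step 5: The base policies.* On $\mathcal C$, the map $\Xi$ is a polynomial in $k$ variables. Its values therefore span a space of dimension at most $\binom{k+r_*}{r_*}$. Apply Lemma 2.2 to $\Xi(\mathcal C)$. The coefficients sum to one because all these vectors have mass one. This proves (ii).

Among any $d+1$ vectors in that space, at most $\binom{k+r_*}{r_*}$ lie outside the span of the others. Exchangeability gives (iii). ∎

## 6. A Separating Example

GPI [4] plays an action in $\arg\min_a\min_iQ^{\pi^i}(s,a)$, where the action values of the base policies are computed for the new cost.

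**Proposition 6.1 (Negative Coefficients Are Essential).** *For each $k$ there is an instance satisfying (A.1)(a) and (A.2), with $m=2$, $H=2$ and $\kappa=6$, with the following properties.*

*(i) For some $k+1$ base policies, (2.2) attains $J^*(c_\lambda)$ for every task.*

*(ii) For any $d$ base policies, with probability at least $1-de^{-k/32}$ over the task, each of the following is at least $1/48$-suboptimal: every convex combination of the policies, every convex combination of their occupation measures, and GPI.*

*Proof.* There are three groups of $k$ states, called hubs, tests and shelters. The actions are $\pm1$, the discount factor is $1/2$, and $\alpha$ is uniform. At a hub, action $+1$ leads to a uniform test and action $-1$ to a uniform shelter. From tests and shelters, the next state has law $\alpha$.

Every $\mu^\pi$ is constant on each group and gives each group mass at least $1/6$. Hence (A.2) holds with $\kappa=6$.

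Let $\lambda$ be uniform on $\{\pm1\}^k$. Hubs cost $0$, shelters cost $1/4$, and action $a$ at test $j$ costs $(1-a\lambda_j)/2$. It is optimal to play $\lambda_j$ at test $j$ and $+1$ elsewhere. The resulting occupation measure is affine in $\lambda$, which proves (i).

By Hoeffding's inequality, with probability at least $1-de^{-k/32}$ every base policy has average test cost at least $3/8$. The same then holds for every convex combination of the policies. By (2.1), each of these is at least $\frac16\cdot\frac38=\frac1{16}$ suboptimal. By linearity, so is every convex combination of the occupation measures.

On the same event, every $Q^{\pi^i}$ strictly prefers the shelter at each hub, so GPI chooses it. This action exceeds the optimal action value by $\gamma/4=1/8$. By (2.1), GPI loses at least $1/48$. ∎

## 7. Concluding Remarks

We have bounded the approximation error of the dual mixture program with respect to the global optimum. Signed mixtures can be exponentially more economical than convex mixtures or GPI. For independent cost weights, the number of base policies they need is governed by coverability in every MDP.

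Our bounds concern the number of base policies. Computing those policies requires a planner and, as in [1, 2], executing the mixture requires their occupation measures. The exponent in Theorem 3.4 is very large. Theorem 3.3 shows that it cannot be an absolute constant, but we do not know its true order. We also do not know whether the logarithmic exponent of Theorem 3.1 extends to arbitrarily dependent cost weights.

## Appendix A

### A.1. Proof of Lemma 2.1

Write $y_+=\nu\otimes\pi$ with $\pi=\pi^y$. Then
$$(I-\gamma P_\pi^T)\nu=By_+=(1-\gamma)\alpha+By_- .$$
So $\nu-\mu^\pi=G_\pi By_-$, which has $\ell_1$ norm at most $H(1+\gamma)V(y)$. Add $\|y_+-y\|_1=V(y)$ and use $H(1+\gamma)+1=2H$. ∎

### A.2. Proof of Lemma 2.2

Choose $d$ elements that maximize the absolute value of their determinant in the span. Cramer's rule bounds every coefficient by one. For the second statement, apply this to the $\ell_1$ unit sphere of the subspace. ∎

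### A.3. Proof of Lemma 5.2

Write $A=A_\pi$. The operator norm is a weighted maximum row sum, so it is the same over $\mathbb C$. By (5.6), $\|(I-t_0A)^{-1}\|\le1+\kappa$ for $t_0\in[0,1]$. For complex $t$ with $|t-t_0|\le1/(2\kappa)$, the factorization
$$I-tA=(I-t_0A)\big(I-(t-t_0)(I-t_0A)^{-1}A\big)$$
shows that $I-tA$ is invertible, with $\|(I-tA)^{-1}\|\le4\kappa$.

Following [14], set
$$a=1-e^{-4\kappa},\qquad t(z)=-\frac{\ln(1-az)}{4\kappa},\qquad \beta=\frac{1-e^{-4\kappa-1}}{a}\ \ge\ 1+\frac{e^{-4\kappa}}2 .$$
Then $t(0)=0$ and $t(1)=1$, and the Taylor coefficients of $t$ are nonnegative. For $|z|\le\beta$,
$$-\frac{\ln2}{4\kappa}\le\operatorname{Re}t(z)\le1+\frac1{4\kappa},\qquad|\operatorname{Im}t(z)|\le\frac{1.6}{4\kappa}.$$
So $t(z)$ is within $1/(2\kappa)$ of $[0,1]$. Hence $R(z)=(I-t(z)A)^{-1}$ is analytic and bounded by $4\kappa$ on this disc.

By Cauchy's estimates, the degree-$N$ Taylor polynomial of $R$, evaluated at $z=1$, is within $4\kappa\beta^{-N}/(\beta-1)$ of $(I-A)^{-1}$. This is at most $\delta$ for some $N$ of the stated order.

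Near $z=0$ we have $R(z)=\sum_it(z)^iA^i$. The value of the Taylor polynomial at $z=1$ is therefore $\sum_{i\le N}p_iA^i$, where $p_i$ is the sum of the coefficients of $t(z)^i$ up to degree $N$. These numbers do not depend on $A$, and $0\le p_i\le t(1)^i=1$. ∎
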